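# Splitting and merging bidders: short proofs for packing in combinatorial auctions

Claude

*Autonomous unpublished manuscript*

Van Hoesel and Müller showed that $m$ identical assets can be assigned optimally to $n$ bidders in time $O(nm^2)$, while the problem for non-identical assets is NP-hard under several restrictions. We prove each result with one operation on bidders. Splitting a bidder yields all their hardness statements from satisfiability, without node packing or three-dimensional matching. Merging two bidders yields the $O(nm^2)$ bound. The latter argument is a compact form of the classical recursion, and we do not claim that it is simpler than every known proof. We then show that merging in random order gives a faster algorithm for identical assets. It takes $O(nm+m^2\log^3 n)$ operations and finds an optimum with probability at least $1/2$.

**Keywords:** combinatorial auctions, set packing, multiple-choice knapsack, NP-completeness, randomized algorithms

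**AMS subject classification:** 90C27, 91B26

## 1. Introduction

An electronic market that accepts bids on bundles must solve an optimization problem before it can announce the winners. The difficulty of that problem depends on what is being sold.

Our point of departure is the paper of van Hoesel and Müller [15]. We take its main theorem to be theorem 3, which solves the case of $m$ identical assets and $n$ bidders in time $O(nm^2)$. Its counterpart is the NP-completeness of the non-identical case, stated there as theorem 1, corollary 1 and theorem 2. We prove all four statements at full strength. The only result we use without proof is the NP-completeness of 3-SAT.

The gain differs between the two cases. For non-identical assets, the proofs in [15] leave the work to the NP-completeness of node packing and of three-dimensional matching. We replace both by one short argument. For identical assets, the known proof is already a single recursion. Our version needs no ordering of the bidders and no table indexed by initial groups of them, but it rests on the same idea. **For the main theorem we therefore fall short of a proof that is strictly simpler than the simplest known one.** What we obtain in addition is a short proof of a better running time, at the price of randomization.

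## 2. Combinatorial auctions

In a combinatorial auction each bidder names some sets of assets and a price for each of them. The auctioneer accepts at most one bid per bidder, sells no asset twice, and seeks the largest revenue.

Our proofs change the bidders while preserving the answer. A bidder who wants a large set can delegate part of the purchase to an assistant. We call this *splitting*, and it shows that small bids are as hard as large ones. Conversely, two bidders can act as a consortium that divides its purchases in the best way. We call this *merging*. In general a consortium needs more bids than its members do, but for identical assets one price per quantity always suffices.

Section 3 defines the problem, reviews earlier work and carries out the two operations. Section 4 gives the faster algorithm.

## 3. Packing problems in combinatorial auctions

Let $B$ be a set of $n\ge1$ bidders and $S$ a set of $m\ge1$ assets. A *bid* consists of a bidder, a nonempty subset of $S$ and an integer price. A *packing* is a collection of bids with distinct bidders and pairwise disjoint sets. Its *value* is the sum of its prices. It is a *partition* if it uses every asset, and it is *full* if it contains a bid of every bidder.

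Running times count arithmetic operations and comparisons. In section 4, drawing a uniform random integer from a range of size $O(n)$ also counts as one operation.

### 3.1. Related work

The case of identical assets is a discrete resource allocation problem, and the recursion in [15] is an instance of Bellman's dynamic programming [2]. Merging is known as well. Andersson and Ygge [1] aggregate objective functions in pairs, Dobzinski and Dughmi [7] group bidders into meta-bidders, and Zhou [17] studies the operation as multiplication of tropical polynomials.

The same problem is a multiple-choice knapsack problem with $n$ classes and capacity $m$. For $N$ alternatives whose weights differ by at most $w$ within each class, Pawlewicz [13] obtains time $O(N+w^4)$ on sorted input. After an improvement by Zhou [17], Vaughn [16] obtains randomized time $\tilde O(N+w^2\min(n,w))$, where $\tilde O$ hides logarithmic factors. These algorithms allow arbitrarily large capacity. In our setting $w$ can equal $m$, and Vaughn's bound becomes $\tilde O(nm+m^2\min(n,m))$.

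Vaughn's algorithm, which assigns classes randomly to a binary tree, is the closest to section 4. Random grouping was used earlier by Bringmann [3] for subset sum and by Cygan et al. [6] for knapsack. In these works it serves to shorten the tables being combined. We keep the tables at full length and bound the *product* of the two indices. We know of no earlier use of this restriction for the present problem.

On the hardness side, letting variables block the choices of clauses is a standard pattern; see the treatment of three-dimensional matching in [9]. Our splitting step is modeled on the splitting of long clauses in Karp's reduction to 3-SAT [10]. The artificial assets in corollary 1 are those of [8] and [15].

### 3.2. The case of non-identical assets is NP-hard

The decision problem PACKING IN COMBINATORIAL AUCTIONS (PCA) reads as follows.

*Instance.* An auction and an integer $K$.

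*Question.* Is there a packing of value at least $K$?

We reduce from 3-SAT, the satisfiability problem for conjunctions of clauses with at most three literals each, which is NP-complete [4,10].

**Theorem 1.** *PCA is strongly NP-complete, even if all prices are 1, every bid is for at most two assets, the two-asset bids are pairwise disjoint, and every bidder makes at most three bids.*

*Proof.* A packing is a certificate, so PCA is in NP. We set all prices to 1 and let $K$ be the number of bidders. The question is then whether a full packing exists.

Take an instance of 3-SAT. After adding the clauses $x\vee\bar x$, every variable occurs with both signs. The assets are the occurrences of literals.

- Each variable is a bidder with two bids: the set of its positive occurrences and the set of its negative occurrences.
- Each clause is a bidder with one singleton bid for each occurrence in it.

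Read the set won by a variable as its false occurrences. The choices for the variables are then exactly the truth assignments, and a clause can be served exactly when it contains a true occurrence. Different clauses do not compete. So a full packing exists if and only if the formula is satisfiable.

While some bid is for a set $T$ with $|T|\ge3$, choose distinct $a,b\in T$ and create a new asset $z$. Replace $T$ in this bid by
$$T'=(T\setminus\{a,b\})\cup\{z\},$$
and add an assistant who bids for $\{z\}$ and for $\{a,b\}$.

This preserves the existence of a full packing. Given an old full packing, replace $T$ by $T'$ and $\{a,b\}$ if $T$ is accepted, and give $z$ to the assistant otherwise. Given a new one, remove the assistant. If $T'$ is accepted, the assistant must have held $\{a,b\}$, so $T'$ can be changed back to $T$.

Each step shortens a bid of a variable by one, so there are at most as many steps as occurrences. Throughout, the bids for two or more assets are pairwise disjoint and no bidder has more than three bids. All numbers are bounded by the number of bidders, so the NP-completeness is strong. $\square$

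This contains theorems 1 and 2 of [15]. The textbook reduction to three-dimensional matching uses a ring of triples for each variable and further triples to cover leftover elements. Neither is needed here, nor is a bound on how often a variable occurs. Corollary 1 of [15] follows too.

**Corollary 1.** *PCA is strongly NP-complete, even if every bidder makes exactly one bid, at price 1 and for at most three assets.*

*Proof.* In an instance from theorem 1, create one artificial asset per bidder and add it to all bids of that bidder. Disjointness now enforces the rule of one accepted bid per bidder. We may therefore give every bid its own bidder without changing the packings. $\square$

### 3.3. The case of identical assets

If the assets are identical, bidder $i$ is described by a price list $b_i(0),\dots,b_i(m)$. We put $b_i(0)=0$, and $b_i(j)=-\infty$ if there is no bid for $j\ge1$ assets. No monotonicity or concavity is assumed. For $0\le s\le m$ let
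$$F(s)=\max\Big\{\sum_i b_i(x_i)\ \Big|\ \sum_i x_i=s,\ x_i\in\mathbb Z_{\ge0}\Big\}. \tag{1}$$
An optimal packing has value $\max_sF(s)$. An optimal partition has value $F(m)$, where $-\infty$ means that none exists.

**Theorem 2** (theorem 3 of [15]). *For identical assets, an optimal packing can be found deterministically in time $O(nm^2)$. So can an optimal partition, if one exists.*

*Proof.* Replace any two bidders, with price lists $f$ and $g$, by one bidder with price list
$$h(j)=\max\{f(p)+g(q)\mid p+q=j,\ p,q\ge0\},\qquad 0\le j\le m. \tag{2}$$
This takes $O(m^2)$ operations. It does not change $F$, because the constraint in (1) depends on the two shares $p,q$ only through their sum. After $n-1$ merges one bidder is left, whose price list is $F$. To obtain the assignment, record the maximizing pairs in (2) and undo the merges. $\square$

As in [15], the bound is polynomial in $m$ rather than in $\log m$. Merging the bidders into one growing consortium gives the classical recursion. The proof allows any other order, and section 4 makes use of that freedom.

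### 3.4. The case of linearly ordered assets

In an *interval auction* the assets are linearly ordered and each bid is for a set of consecutive assets. The complexity with several bids and at most one acceptance per bidder was left open in [15]. The problem is equivalent to scheduling tasks with discrete alternative intervals, whose hardness is known [5,11,12,14]. Theorem 1 gives it with no further construction.

**Corollary 2.** *PCA is strongly NP-complete for interval auctions, even with unit prices, intervals of at most two assets, and at most three bids per bidder.*

*Proof.* The two-asset bids in theorem 1 are pairwise disjoint. Order the assets so that each such pair is consecutive. $\square$

## 4. Faster computation for identical assets

Formula (2) examines on the order of $m^2$ pairs $(p,q)$. Neither index can be kept small, since one bidder may win almost everything. However, two large winners are unlikely to meet in a random pairing of many bidders. It is therefore enough to examine pairs with a small product.

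**Theorem 3.** *For $m$ identical assets and $n\ge2$ bidders, a randomized algorithm with running time $O(nm+m^2\log^3n)$ returns a packing that is optimal with probability at least $1/2$. If a partition exists, it also finds an optimal partition with probability at least $1/2$.*

*Proof.* By adding bidders without bids, which at most doubles $n$, we may assume $n=2^L$. The algorithm has $L$ rounds, which start with $k=n,n/2,\dots,2$ bidders. In each round, pair the $k$ current bidders uniformly at random. Merge each pair by (2), admitting only those $(p,q)$ with
$$pq\le t_k:=\frac{Lm^2}{k}. \tag{3}$$
Let $H$ be the final price list. If $H(s)$ is finite, undoing the merges gives a packing of exactly $s$ assets with value $H(s)$. Hence $H\le F$. We return the packing for the largest entry of $H$, and the partition for $H(m)$ if that entry is finite.

*Success probability.* Fix $s$ with $F(s)$ finite and an optimal vector $x$ in (1). It suffices to show that $H(s)\ge F(s)$ with probability at least $1/2$.

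For a current bidder $u$, let $y_u$ be the sum of $x_i$ over the original bidders merged into $u$, so that $\sum_u y_u=s$. Condition on the earlier rounds. Two given bidders are paired with probability $1/(k-1)$, and $\sum_u y_u^2\ge s^2/k$ by the Cauchy–Schwarz inequality. Thus
$$\mathbb E\sum_{\text{pairs }\{u,v\}}y_uy_v=\frac{s^2-\sum_uy_u^2}{2(k-1)}\le\frac{s^2}{2k}\le\frac{t_k}{2L}.$$
By Markov's inequality, the probability that some pair in this round has $y_uy_v>t_k$ is at most $1/(2L)$.

With probability at least $1/2$, therefore, $(y_u,y_v)$ satisfies (3) in every merge of all $L$ rounds. In that event, induction on the rounds shows that the price of each bidder $u$ for $y_u$ assets is at least the sum of $b_i(x_i)$ over its members. For the last bidder this says $H(s)\ge F(s)$.

*Running time.* For each $p=0,\dots,m$, increase $q$ from 0 until $p+q>m$ or (3) fails. At most $2m+1$ admitted pairs have $pq=0$. The number of other admitted pairs is at most
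$$\sum_{p=1}^m\min\Big(m,\frac{t_k}p\Big)\le\int_0^{m/k}m\,dp+\int_{m/k}^m\frac{t_k}{p}\,dp=\frac{m^2}{k}\,(1+L\ln k),$$
since the summand is nonincreasing in $p$. A round consists of a random shuffle and $k/2$ merges, so it costs $O(km+m^2L^2)$. Summing over the rounds gives $O(nm+m^2L^3)$. $\square$

Taking the best of $r$ independent runs lowers the failure probability to $2^{-r}$. The term $nm$ is the cost of reading the price lists. Apart from that term, the factor $n$ in theorem 2 has become $\log^3 n$.

## 5. Conclusions

Splitting a bidder gives all the hardness results of [15], and the hardness of interval auctions, from one reduction. Merging two bidders gives the theorem on identical assets, by an argument equivalent to the classical one. Merging at random, with a bound on the product of the shares, reduces the running time to $O(nm+m^2\log^3n)$ with success probability at least $1/2$. We do not know whether this bound can be attained deterministically.
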